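\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\vspace{1ex}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lopt}{L_{\max}^{\ast}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Copt}{C_{\max}^{\ast}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{A Simple Approximation Scheme for the Open Shop Problem with Delivery
Times and a Fixed Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the known result that minimizing the
maximum lateness in an open shop, with non-negative delivery times and a fixed
number of machines, admits a polynomial time approximation scheme (PTAS). The
algorithm reverses time, tries every order of the operations of a few longest
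jobs, and adds the other jobs greedily with arbitrary priorities. Nothing is
rounded, and no operation is moved to make room for another. The analysis
rests on one inequality about the work that remains on a machine.
\end{abstract}

\section{Introduction}

\textbf{Problem description.} An open shop has $m$ machines
$\M_{1},\dots,\M_{m}$ and $n$ jobs. Job $j$ has a delivery time $q_{j}\geq0$
and, for each $i$, an operation $O_{i,j}$ that occupies $\M_{i}$ for $p_{i,j}$
consecutive time units. A schedule gives each operation a non-negative starting
time, so that no two operations of the same job or of the same machine overlap.
If $C_{j}$ is the time at which job $j$ is finished, the cost of the schedule
is its maximum lateness $\Lmax=\max_{j}(C_{j}+q_{j})$. We write $\Lopt$ for the
minimum cost. For fixed $m$ this problem is called $Om||\Lmax$. A PTAS
computes, for each fixed $\varepsilon>0$, a schedule of cost at most
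$(1+\varepsilon)\Lopt$ in polynomial time.

\vspace{1ex}

\textbf{Related approximation results.} The problem is strongly NP-hard already
for $m=2$~\cite{Lawler}. If $m$ is part of the input, it has no PTAS unless
P${}={}$NP~\cite{Williamson}. The following works are the closest to ours.

\begin{itemize}
\item Sevastianov and Woeginger~\cite{SW} gave a PTAS for $Om||\Cmax$, the case
where all $q_{j}$ are zero; see~\cite[Theorem~12.8]{Elements} for a textbook
account. They schedule a bounded number of big jobs optimally and put the short
operations greedily into the gaps.

\item Kononov and Sviridenko~\cite{KS} gave a linear time scheme for the
makespan with release dates, allowing a fixed number of stages of parallel
machines, also fixed in number. By the classical time reversal of Section~2,
their result already yields a PTAS for $Om||\Lmax$.

\item Kacem and Rapine~\cite{KR} gave a direct PTAS for $Om||\Lmax$. They use
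three classes of jobs and place the big ones on a time grid. The tiny jobs are
inserted in Jackson's order and may push big operations, which are then frozen.
Their analysis aligns an optimal schedule with the grid, bounds the effect of
the pushes, and compares the gaps of the two schedules.
\end{itemize}

\textbf{Contribution.} We give a simpler proof of the main theorem
of~\cite{KR}, that $Om||\Lmax$ admits a PTAS. It needs no intermediate class of
jobs, no grid or other rounding, no pushing, no priority rule and no linear
program, and it invokes no outside result. The point is that, once time is
reversed, it suffices to start every big operation \emph{no later} than an
optimal schedule does, however much earlier. For this we only have to guess the
order of these operations. After that, a machine that is idle for lack of
available work is at most $m-1$ small operations behind the optimal schedule.

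The individual tools are not new. Enumerating big jobs and adding small ones
greedily, with a threshold that depends on the instance, is the plan
of~\cite{SW}. Choosing the threshold by the divergence of the harmonic series
is a device used by Chen and Miranda~\cite{CM}. Charging idle time to the job
that finishes last is due to Racsm\'{a}ny (see~\cite{BF}). The fact that at
most $m-1$ jobs can wait for an idle machine is also familiar; see for
instance~\cite[Lemma~7]{Dong}. What we add is the comparison of remaining work
in Lemma~\ref{lem:main}, which shows that these tools alone can handle delivery
times.

We have not been able to consult the full text of~\cite{KS}, so our comparison
of methods is with~\cite{KR}. A final remark shows that our argument also
covers the model of~\cite{KS}, in time $O(n\log n)$ instead of linear time.

\vspace{1ex}

\textbf{Organization of the paper.} Section~2 turns delivery times into release
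dates. Section~3 states the algorithm and proves its guarantee. Section~4
concludes.

\section{From Delivery Times to Release Dates}

Operations of length zero can be performed at time $0$ at no cost. We discard
them, together with any job left without operations, and assume that some job
remains. An operation $O_{i,j}$ started at time $s$ occupies the interval
$[s,s+p_{i,j})$.

The \emph{mirror instance} has the same operations and no delivery times.
Instead, job $j$ cannot start before its release date $r_{j}=q_{j}$. The
objective is the makespan $\Cmax=\max_{j}C_{j}$, whose minimum is denoted by
$\Copt$. The following symmetry is folklore.

\begin{proposition}
\label{prop:mirror} For any $T$, replacing the starting time $s$ of each
operation $O_{i,j}$ by $s'=T-s-p_{i,j}$ is a bijection between the schedules
with $\Lmax\leq T$ and the schedules of the mirror instance with $\Cmax\leq T$.
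In particular, $\Lopt=\Copt$.
\end{proposition}

\begin{proof}
The map is its own inverse and preserves disjointness of operations. The
conditions $s\geq0$ and $s+p_{i,j}+q_{j}\leq T$ are equivalent to
$s'+p_{i,j}\leq T$ and $s'\geq r_{j}$, respectively.
\end{proof}

\section{PTAS}

We fix $\varepsilon>0$ and work with the mirror instance.

\subsection{Description of the Algorithm}

Let $p_{j}=\sum_{i}p_{i,j}$ be the length of job $j$. Number the jobs so that
$p_{1}\geq\dots\geq p_{n}$, and set $p_{n+1}=0$. The average machine load
$W=\frac{1}{m}\sum_{j}p_{j}$ satisfies $0<W\leq\Copt$. Let $k$ be the smallest
integer in $\{0,\dots,n\}$ such that
\begin{equation}
(k+m)\,p_{k+1}\leq\varepsilon W. \label{eq:k}
\end{equation}
It exists because $p_{n+1}=0$.

\begin{proposition}
\label{prop:k} We have $k\leq m\,e^{m/\varepsilon}$.
\end{proposition}

\begin{proof}
By the minimality of $k$,
\[
mW\ \geq\ \sum_{h=0}^{k-1}p_{h+1}\ \geq\ \sum_{h=0}^{k-1}\frac{\varepsilon W}{h+m}
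\ \geq\ \varepsilon W\ln\frac{k+m}{m}.
\]
Hence $k+m\leq m\,e^{m/\varepsilon}$.
\end{proof}

Jobs $1,\dots,k$ and their operations are called \emph{big}, and all others
\emph{small}. Every small job has length at most $\delta=p_{k+1}$. An operation
is \emph{available} if it has not been started and its job is released and not
in process.

\vspace{1ex}

\noindent\texttt{ALGORITHM PTAS}

\noindent For every order of the big operations, build a schedule as follows.
Return one of smallest makespan.

\begin{enumerate}
\item Take the big operations in the given order. Start each one as soon as its
job is released and all its predecessors in the order that share its job or its
machine are completed.

\item For each big operation $O_{i,j}$, with starting time $s$, declare $\M_{i}$
\emph{closed} during $[s-\delta,\,s+p_{i,j})$. A machine that is not closed is
\emph{open}.

\item Go forward in time from $0$. Whenever a machine is open and idle and some
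of its small operations are available, start any one of them.
\end{enumerate}

A small operation runs to its end even if its machine closes in the meantime.
Since it lasts at most $\delta$, it ends before the next big operation on that
machine begins. So every schedule built is feasible.

\subsection{Analysis of the Algorithm}

Let $\pi^{\ast}$ be an optimal schedule. Order the big operations by their
starting times in $\pi^{\ast}$, breaking ties arbitrarily, and let $\pi$ be the
schedule that the algorithm builds from this order.

\begin{lemma}
\label{lem:big} No big operation starts later in $\pi$ than in $\pi^{\ast}$.
\end{lemma}

\begin{proof}
We use induction along the order. Suppose that a big operation starts at time
$s$ in $\pi^{\ast}$. Its job is released by time $s$. Its predecessors that
share its job or its machine are completed by time $s$ in $\pi^{\ast}$, hence
by induction also in $\pi$. So Step~1 starts it by time $s$.
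\end{proof}

\begin{lemma}
\label{lem:main} We have $\Cmax(\pi)\leq\Copt+(k+m)\delta$.
\end{lemma}

\begin{proof}
Let $O_{i,u}$ be an operation that finishes last in $\pi$. By
Lemma~\ref{lem:big}, we may assume that job $u$ is small. Let $R(t)$ and
$R^{\ast}(t)$ be the amounts of work that $\M_{i}$ performs after time $t$ in
$\pi$ and in $\pi^{\ast}$. Call an instant \emph{vacant} if $\M_{i}$ is open
and idle in $\pi$ at that instant. We claim that
\begin{equation}
R(t)\leq R^{\ast}(t)+(m-1)\delta\qquad\text{if $t=0$ or $t$ is vacant.}
\label{eq:R}
\end{equation}
Clearly $R(0)=R^{\ast}(0)$. For a vacant $t$, we compare the two sides job by
job.
\begin{itemize}
\item A big job contributes no more to $R(t)$ than to $R^{\ast}(t)$, by
Lemma~\ref{lem:big}.

\item A small job $j$ released after $t$ contributes $p_{i,j}$ to both.

\item A small job that is released by time $t$ and contributes to $R(t)$ must
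be in process on another machine at time $t$, or Step~3 would not have left
$\M_{i}$ idle. There are at most $m-1$ such jobs, and each contributes at most
$\delta$.
\end{itemize}
This proves~(\ref{eq:R}).

Let $\tau$ be the supremum of the vacant instants in $[0,r_{u}]$, or $0$ if
there are none. Since $R$ and $R^{\ast}$ are continuous, the inequality
in~(\ref{eq:R}) holds at $\tau$. Since $\tau\leq r_{u}\leq\Copt$, we also have
$\tau+R^{\ast}(\tau)\leq\Copt$.

It remains to bound the idle time $I$ of $\M_{i}$ in $\pi$ between $\tau$ and
$\Cmax(\pi)$. The machine is idle and closed for at most $k\delta$ time units,
namely at most $\delta$ before each of its big operations. Every vacant instant
between $\tau$ and $\Cmax(\pi)$ is later than $r_{u}$, so, as in the third case
above, job $u$ is then in process on another machine. These instants therefore
have total length at most $p_{u}\leq\delta$. Thus $I\leq(k+1)\delta$, and
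\[
\Cmax(\pi)=\tau+R(\tau)+I\leq\tau+R^{\ast}(\tau)+(k+m)\delta
\leq\Copt+(k+m)\delta,
\]
as required.
\end{proof}

\begin{theorem}
Problem $Om||\Lmax$ admits a PTAS. For fixed $m$ and $\varepsilon$, it uses
$O(n\log n)$ arithmetic operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main} and~(\ref{eq:k}), the algorithm returns a schedule of
makespan $T\leq\Copt+\varepsilon W\leq(1+\varepsilon)\Copt$.
Proposition~\ref{prop:mirror} turns it into a schedule of the original instance
with $\Lmax\leq(1+\varepsilon)\Lopt$.

We sort the jobs once by length and once by release date. At most $(mk)!$
orders are tried, which is bounded by a constant by Proposition~\ref{prop:k}.
For each of them, Step~3 has to act only at release dates and completion times,
that is, at $O(n)$ instants. Each machine keeps a list of its released small
operations that have not been started. When the machine is idle, at most $m-1$
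of them are unavailable, so it is enough to inspect the first $m$. Each order
therefore takes $O(n)$ steps.
\end{proof}

\noindent\textbf{Remark} (not needed for the theorem)\textbf{.} In the model
of~\cite{KS}, each operation has its own release date, and each machine is
replaced by a stage of identical parallel machines. Let $m$, still fixed, be
the total number of machines. Read ``released'' as referring to operations, and
enumerate the machines of the big operations along with their order. In
Lemma~\ref{lem:main}, let $r_{u}$ be the release date of the last operation and
let its stage have $\mu$ machines. Let $R$, $R^{\ast}$ and $I$ be totals over
this stage, and call an instant vacant if some machine of the stage is open and
idle. Then~(\ref{eq:R}) holds with the same proof,
$R^{\ast}(\tau)\leq\mu(\Copt-\tau)$, and $I\leq(k+\mu)\delta$. Since
$\mu(\Cmax(\pi)-\tau)=R(\tau)+I$, the bound of Lemma~\ref{lem:main} follows
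again, and with it a PTAS.

\section{Conclusion}

After time is reversed, enumeration of orders followed by greedy filling gives
a PTAS for the open shop with delivery times on a fixed number of machines. The
additive error $(k+m)\delta$ has three sources: $k\delta$ for the waiting
before big operations, $(m-1)\delta$ for the jobs busy on other machines, and
$\delta$ for the job that finishes last. The proof does not cover jobs that
have both release dates and delivery times, since time reversal only exchanges
the two.

\end{document}
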